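\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Equilibrium distribution of metadynamics from time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bussi, Laio and Parrinello found that the error of Langevin metadynamics has
a Gaussian equilibrium distribution, with zero mean and an explicit variance.
We give a short rigorous proof that needs neither a Fokker-Planck equation
nor a truncation of the kernel. The weights of a history and of its reverse
differ by a single factor, and this factor translates the Gaussian so as to
cancel the deposited bias. The proof covers reflecting boundaries in any
dimension, infinitely many modes and any number of walkers. For one walker,
the same symmetry shows that no other equilibrium exists.
\end{abstract}

\maketitle

Exact statements about equilibrium can often be extracted from a driven
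process by comparing each trajectory with the same trajectory run backwards.
This comparison underlies the fluctuation theorem of Crooks \cite{crooks},
which contains the work relation of Jarzynski \cite{jarzynski}. For
diffusions it is carried out with Girsanov's formula \cite{chetrite}.

Metadynamics \cite{laio} is another non-equilibrium route to a free energy.
A walker in the space of the collective variables deposits repulsive hills
along its path, and minus their sum serves as the estimate. The method is a
relative of Wang-Landau sampling \cite{wang} and of the self-repelling
Brownian polymer \cite{durrett}. Its justification for an overdamped walker
is due to Bussi, Laio and Parrinello (BLP) \cite{blp}. They observed that the
walker and its histogram form a Markov process, wrote a functional
Fokker-Planck equation for the pair, and checked that a Gaussian is a
stationary solution. From it they obtained the mean and the variance of the
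error.

That check is brief but formal. The density refers to a flat measure on a
function space, which does not exist, and an infinitesimal identity must
still be turned into invariance over a finite time. Bena\"im and Gauthier
\cite{bg} did this for finitely many modes on a closed manifold, by showing
that the semigroup preserves a class of test functions. Bena\"im, Ciotir and
Gauthier \cite{bcg} reached infinitely many modes on the circle, by solving a
stochastic equation in a Hilbert space and proving that its Galerkin
truncations converge. Both results are applied to metadynamics in
Ref.~\cite{jlz}. For polymers in the whole space, Tarr\`es, T\'oth and
Valk\'o \cite{ttv} and Horv\'ath, T\'oth and Vet\H{o} \cite{htv} construct
the generator as an unbounded operator on Fock space. From its form they
deduce stationarity, and also a symmetry under time reversal combined with a
change of sign of the field.

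In this Letter we prove that symmetry directly at finite time, and read off
stationarity from it. The proof consists of one application of It\^o's
formula to the Girsanov weight and one shift of a Gaussian. No generator,
regularity of the semigroup or finite-dimensional approximation is involved.
After recovering the results of BLP we add a separate argument for the
uniqueness of the equilibrium, on which the main proof does not depend.

Let $\Omega\subset\mathbb{R}^d$ be a closed box or the closure of a smooth,
bounded, connected domain. Let $a_0,a_1,\dots$ be its orthonormal Neumann
eigenfunctions, with $-\Delta a_k=\lambda_ka_k$ and $\lambda_0=0$. Energies
are in units of the temperature. The hills of BLP have the form
\begin{equation}
g(s,s')=\sum_k g_k\,a_k(s)\,a_k(s')~,\qquad g_k>0~.
\label{kernel}
\end{equation}
The term $k=0$ lifts the bias uniformly and exerts no force. Since a free
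energy is defined up to a constant, we drop this term and give the free
energy $F$ zero mean on $\Omega$.

The candidate for the equilibrium error is the Gaussian field
\begin{equation}
\xi=\sum_{k\ne0}\sigma_kz_ka_k~,\qquad
\sigma_k^2=\frac{g_k}{D\lambda_k}~,
\label{field}
\end{equation}
where $D>0$ is the diffusion coefficient and the $z_k$ are independent
standard normal variables. Our only smoothness assumption on $g$ is that this
series converges in mean square in the norm $\|\cdot\|$ of $C^2(\Omega)$.
This supplies the two derivatives of the error that also appear in the
equation of BLP. It holds if $\sum\sigma_k\|a_k\|<\infty$, and in particular
for Gaussian hills. Let $E$ be the closed span in $C^2(\Omega)$ of the $a_k$
with $k\ne0$. We write $\gamma$ for the law of $\xi$ on $E$, and $\mu$ for
the product of the uniform law on $\Omega$ and $\gamma$.

Comparing Eqs.~\ref{kernel} and \ref{field} term by term gives
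\begin{equation}
g(s,s')=-D\,\langle\xi(s)\,\Delta\xi(s')\rangle~,
\label{covariance}
\end{equation}
a relation whose whole-space form appears in Ref.~\cite{htv}. It shows that
$s'\mapsto g(\cdot,s')$ is continuous with values in $E$, so that
$G=\max_{s'}\|g(\cdot,s')\|$ is finite. It also shows that
$\Delta_sg(s,s')$ is symmetric in $s$ and $s'$.

The error $\epsilon_t$ is the sum of $F$ and the bias at time $t$. In terms
of $Y_t=(s_t,\epsilon_t)$, where $s_t$ is the walker, metadynamics reads
\begin{subequations}
\label{dynamics}
\begin{align}
ds_t&=-D\nabla\epsilon_t(s_t)\,dt+\sqrt{2D}\,dW_t+\mathbf{n}\,d\ell_t~,
\label{walker}\\
\epsilon_t&=\epsilon_0+\int_0^tg(\cdot,s_{t'})\,dt'~.
\label{deposit}
\end{align}
\end{subequations}
The term $\mathbf{n}\,d\ell_t$ is the normal reflection at the boundary. We
allow any $\epsilon_0\in E$. A run with no initial bias has $\epsilon_0=F$,
which lies in $E$ whenever $F=-\int g\varphi_0$ for an integrable
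$\varphi_0$, as in Ref.~\cite{blp}.

Besides It\^o's formula we use two classical facts. First, the free walker,
defined by Eq.~\ref{walker} without the force, exists, is unique, and has the
symmetric Neumann heat kernel as its transition density \cite{reflected}.
Hence, if it starts from the uniform law, its path on $[0,T]$ has the same
law as the reversed path. Second, by Girsanov's theorem \cite{ry}, adding a
bounded adapted drift $\sqrt{2D}\,\theta_t$ multiplies the law of the path by
$\exp(\int\theta\cdot dW-\frac12\int|\theta|^2dt)$. Given $\epsilon_0$, our
drift is a bounded functional of the past of the walker, because
$\|\epsilon_t\|\le\|\epsilon_0\|+GT$. Thus Eq.~\ref{dynamics} has a solution
which is unique in law, and since the equation is autonomous, $Y_t$ is a
Markov process.

We now prove that $\mu$ is stationary. Fix $T>0$, and call a \emph{history}
any continuous path $s_t$ on $[0,T]$ together with a field obeying
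Eq.~\ref{deposit}. Let $\langle\cdot\rangle_\mu$ be the average over
metadynamics histories started from $\mu$. Let $\langle\cdot\rangle_0$ be the
average in which $s_t$ is a free walker with uniform starting point and
$\epsilon_0$ is independent of it, with law $\gamma$. For any functional
$\Phi\ge0$ of the history we have
$\langle\Phi\rangle_\mu=\langle Z\Phi\rangle_0$, where
\[
\ln Z=-\sqrt{\frac D2}\int_0^T\!\nabla\epsilon_t(s_t)\cdot dW_t
-\frac D4\int_0^T\!|\nabla\epsilon_t(s_t)|^2dt~.
\]
The field is adapted and continuously differentiable in $t$ as an element of
$E$, and its normal derivative vanishes. Along the free path, It\^o's formula
therefore gives
\begin{align*}
d[\epsilon_t(s_t)]={}&[g(s_t,s_t)+D\Delta\epsilon_t(s_t)]\,dt\\
&+\sqrt{2D}\,\nabla\epsilon_t(s_t)\cdot dW_t~.
\end{align*}
Eliminating the stochastic integral, we obtain
\begin{align}
2\ln Z={}&J+\epsilon_0(s_0)-\epsilon_T(s_T)\nonumber\\
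&+\int_0^T\Big[g(s_t,s_t)-\frac D2|\nabla\epsilon_t(s_t)|^2\Big]dt~,
\label{weight}
\end{align}
with $J=D\int_0^T\Delta\epsilon_t(s_t)\,dt$. This formula defines $Z$ for
every history.

Define the reversed history by
\begin{equation}
\hat s_t=s_{T-t}~,\qquad\hat\epsilon_t=-\epsilon_{T-t}~.
\label{reverse}
\end{equation}
It again obeys Eq.~\ref{deposit}, since the two changes of sign cancel. We
write $\hat\Phi$ for $\Phi$ evaluated on the reversed history. In
Eq.~\ref{weight} the reversal changes the sign of $J$ and leaves the rest
unchanged. Hence
\begin{equation}
Z=e^J\hat Z~.
\label{ratio}
\end{equation}

To identify the factor $e^J$, freeze the path $s_t$ and set
\[
h=\int_0^Tg(\cdot,s_t)\,dt~,\qquad L(f)=D\int_0^T\Delta f(s_t)\,dt~.
\]
Here $h=\epsilon_T-\epsilon_0$ is the deposited bias, and $L$ is a continuous
linear functional on $E$. Equation~\ref{covariance} says that
$\langle\xi L(\xi)\rangle=-h$, and therefore $\langle L(\xi)^2\rangle=-L(h)$.
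By the symmetry of $\Delta g$,
\begin{align}
J&=L(\epsilon_0)+D\int_0^T\!dt\int_0^t\!dt'\,\Delta g(s_t,s_{t'})\nonumber\\
&=L(\epsilon_0)+\tfrac12L(h)
=L(\epsilon_0)-\tfrac12\langle L(\xi)^2\rangle~.
\label{shift}
\end{align}
So $e^J$ is the Cameron-Martin weight \cite{cm} that translates $\gamma$ by
$-h$. Indeed, for every continuous linear functional $K$, the Gaussian
average over $\epsilon_0$ is
\[
\int e^{J+K(\epsilon_0)}\,\gamma(d\epsilon_0)
=e^{-K(h)+\langle K(\xi)^2\rangle/2}~.
\]

Under the weight $e^J$, then, $\epsilon_T=\epsilon_0+h$ has law $\gamma$
whatever the path, and so does $\hat\epsilon_0=-\epsilon_T$. Since the free
path is reversible, this means that
$\langle e^J\hat\Psi\rangle_0=\langle\Psi\rangle_0$ for every functional
$\Psi\ge0$. Taking $\Psi=Z\Phi$ and using Eq.~\ref{ratio},
\begin{equation}
\langle\hat\Phi\rangle_\mu=\langle Z\hat\Phi\rangle_0
=\langle e^J\hat Z\hat\Phi\rangle_0
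=\langle Z\Phi\rangle_0=\langle\Phi\rangle_\mu~.
\label{symmetry}
\end{equation}
If $\Phi$ depends only on the initial state, Eq.~\ref{symmetry} says that
$(s_T,-\epsilon_T)$ has law $\mu$. As $\gamma$ is even, $(s_T,\epsilon_T)$
has law $\mu$ too. This proves the theorem of BLP: \emph{the distribution in
which the walker is uniform and the error is the independent Gaussian field
of Eq.~\ref{field} is stationary under metadynamics.}

To recover their notation, let $c_k=\int a_k\epsilon\,ds$ be the coefficients
of the error. Their field $\varphi$ is related to the error by
$\epsilon=\int g\varphi$, so its coefficients are $\varphi_k=c_k/g_k$. Under
$\mu$ these are independent, with densities proportional to
$\exp(-D\lambda_kg_k\varphi_k^2/2)$. The product of these laws is the precise
meaning of the functional
$\exp(\frac D2\iint\varphi\,\Delta g\,\varphi)$ in Eq.~6 of Ref.~\cite{blp}.

The moments of the error can now be read from Eq.~\ref{field}:
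\begin{equation}
\langle\epsilon(s)\rangle_\mu=0~,\qquad
\langle\epsilon^2(s)\rangle_\mu
=\frac1D\sum_{k\ne0}\frac{g_ka_k^2(s)}{\lambda_k}~.
\label{moments}
\end{equation}
Thus \emph{at equilibrium minus the bias is an unbiased estimate of $F$, with
the variance in Eq.~\ref{moments}.} On a cube of side $S$ the modes are
labelled by vectors $k$ of non-negative integers, and
$\lambda_k=\pi^2k^2/S^2$. The variance averaged over the cube is then
\begin{equation}
\langle\epsilon^2\rangle_\mu
=\frac{S^2}{DS^d}\sum_{k\ne0}\frac{g_k}{\pi^2k^2}~.
\label{average}
\end{equation}
These are Eqs.~9--11 of Ref.~\cite{blp}. For reflected Gaussian hills of
height $w$ and width $\delta s$, deposited at rate $1/\tau_G$ and inverse
temperature $\beta$, one has
$g_k=(\beta w/\tau_G)(\sqrt{2\pi}\,\delta s)^de^{-\lambda_k\delta s^2/2}$.
Dividing Eq.~\ref{average} by $\beta^2$ restores energy units and gives their
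Eq.~12.

The proof also applies to several walkers $s_t^i$ with independent noises and
a shared bias \cite{raiteri}, so that
$\partial_t\epsilon_t=\sum_jg(\cdot,s_t^j)$. The right side of
Eq.~\ref{weight} is summed over $i$, with $\sum_jg(s^i_t,s^j_t)$ in place of
$g(s_t,s_t)$. With $J$, $h$ and $L$ likewise summed over the walkers,
Eqs.~\ref{ratio}--\ref{symmetry} follow as before. Independent uniform
walkers and an independent field of law $\gamma$ are therefore stationary,
and the equilibrium error is the same for any number of walkers.

This completes the proof of the results of BLP. They relied on numerical
evidence to rule out other limiting distributions, and for a single walker
Eq.~\ref{symmetry} allows us to do so rigorously. Start from any law on
$\Omega\times E$, and let $\nu_T$ be the law of $Y_t$ averaged over
$0\le t\le T$. We claim that \emph{if $\nu_T$ converges weakly to a
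probability $\nu$ along a sequence $T\to\infty$, then $\nu=\mu$.} In
particular, $\mu$ is the only stationary distribution and the only possible
limit of the law of $Y_t$. We first show that under $\nu$ the walker is
uniform and independent of the field, and then that this forces the field to
be Gaussian.

Take $u(s,\epsilon)=a_k(s)\psi(c_1,\dots,c_n)$, where $k,n\ge1$ and $\psi$ is
smooth with compact support. By It\^o's formula,
\begin{align}
M(u)&\equiv u(Y_T)-u(Y_0)-\int_0^T(D\Delta u+Au)(Y_t)\,dt\nonumber\\
&=\sqrt{2D}\int_0^T\nabla u(Y_t)\cdot dW_t~,
\label{martingale}
\end{align}
where $\nabla$ and $\Delta$ act on $s$, and
\[
Au=-D\nabla\epsilon(s)\cdot\nabla u
+\sum_{j=1}^ng_ja_j(s)\frac{\partial u}{\partial c_j}~.
\]
The identity $\langle M(u)\rangle=0$ is the Fokker-Planck equation of BLP in
weak form.

Put $u^-(s,\epsilon)=u(s,-\epsilon)$. Since $A(u^-)=-(Au)^-$, we have the
forward-backward decomposition of Lyons and Zheng \cite{lz},
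\[
M(u)+\hat M(u^-)=2D\lambda_kTU_T~,
\]
where $U_T=T^{-1}\int_0^Tu(Y_t)\,dt$. By Eq.~\ref{symmetry}, under $\mu$ the
second term has the law of $M(u^-)$. Both terms are thus distributed as
stochastic integrals with bounded integrands. Such an integral, with
quadratic variation at most $v$, exceeds $x$ in modulus with probability at
most $2e^{-x^2/2v}$ \cite{ry}. Hence there is $b>0$ such that, for all
$\eta,T>0$,
\begin{equation}
P_\mu(|U_T|>\eta)\le4e^{-b\eta^2T}~.
\label{tail}
\end{equation}

We use this bound to show that $U_T\to0$ in probability from every initial
state. Fix $\eta>0$ and $f\in E$, and let $B$ be the closed ball of radius
$r>0$ about $f$. Then $\gamma(B)>0$: the center is approximated by a finite
sum of modes, and a far tail of Eq.~\ref{field} is small with positive
probability and independent of the preceding terms. Along a common path, two
fields started at $f',f''\in B$ always differ by $f'-f''$. Choose $r$ so
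small that the two values of $U_T$ differ by at most $\eta$, and that
$2Dr^2<b\eta^2$. The two drifts differ by at most $2Dr$. For a common
starting point $x$, the Girsanov density of one path law relative to the
other therefore has second moment at most $e^{2Dr^2T}$. The Cauchy-Schwarz
inequality gives
\[
P_{x,f'}(|U_T|>2\eta)^2\le e^{2Dr^2T}P_{x,f''}(|U_T|>\eta)~.
\]

Let $q_T(x)$ be the average of the right side over $f''\in B$, with weight
$\gamma/\gamma(B)$. It bounds the left side for all $f'\in B$, and
$\int q_T\,dx\to0$ by Eq.~\ref{tail}. Now start with the field $f$ and any
position. At time $t_0=r/G$ the field is still in $B$, and $s_{t_0}$ has a
density by Girsanov's theorem. Thus $q_T(s_{t_0})\to0$ in probability.
Shifting the time window by $t_0$ changes $U_T$ by $O(1/T)$, so the Markov
property at $t_0$ yields $P(|U_T|>3\eta)\to0$. Since $\eta$ is arbitrary and
$u$ is bounded, $\int u\,d\nu_T\to0$ for every initial law, and
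$\int u\,d\nu=0$. This holds for all $\psi$ and all $k\ne0$, and the
eigenfunctions span a dense subspace of $C(\Omega)$. Therefore $\nu$ is the
product of the uniform law and some law $\rho$ on $E$.

To find $\rho$, introduce the cutoff
$\chi_R=\min\{1,(2-\|\epsilon\|/R)_+\}$, which is Lipschitz in time along any
history, with constant $G/R$. Equation~\ref{martingale} and the product rule
for $\chi_Ru$ give
\[
\Big|\int\chi_R\,(D\Delta u+Au)\,d\nu_T\Big|
\le\Big(\frac2T+\frac GR\Big)\sup|u|~.
\]
The integrand is bounded and continuous, so we may pass to the limit $\nu$.
For $k\le n$, an integration by parts shows that the integral of
$D\Delta u+Au$ over $\Omega$ is the bounded function
$g_k\,\partial\psi/\partial c_k-D\lambda_kc_k\psi$. Integrating over $s$
first and then letting $R\to\infty$, we find
\begin{equation}
\int\Big(\frac{\partial\psi}{\partial c_k}
-\frac{c_k}{\sigma_k^2}\,\psi\Big)d\rho=0~,\qquad1\le k\le n~.
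\label{stein}
\end{equation}
This is Stein's characterization of the Gaussian \cite{stein}. Explicitly, it
says that the law of $(c_1,\dots,c_n)$, multiplied by
$\exp(\sum_{k=1}^nc_k^2/2\sigma_k^2)$, has zero gradient as a distribution
and so is constant. As $n$ is arbitrary, $\rho=\gamma$, and the claim is
proved.

With periodic boundaries all the arguments are unchanged, which answers the
uniqueness question left open for infinitely many modes in
Refs.~\cite{bcg,jlz}. We have not shown that a limit exists for every initial
state, and BLP do not claim this either. As in their work,
Eq.~\ref{moments} refers to the equilibrium ensemble.

In conclusion, the equilibrium of Langevin metadynamics rests on one
identity: the ratio between the weights of a history and of its reverse is
the factor that translates the Gaussian field by minus the deposited bias.
This identity holds at finite time and for all the modes together. It
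therefore gives the stationary distribution, the absence of systematic error
and the variance of the estimate without any passage through a generator or
a truncated model.

\end{document}
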